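# Approximately Optimal Risk-Averse Routing Policies via Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoy and Nikolova (2015) gave an additive approximation scheme for adaptive routing in a directed acyclic graph, where edge delays are independent and continuous and the traveler has a monotone utility for the arrival time. We give a short proof of their theorem. Each delay is replaced by $k$ quantiles and the utility by $k$ deadlines. The dynamic program then only subtracts one list from another, sorts the differences, and keeps every $k$-th. Its analysis consists of a Riemann sum, a counting identity and a telescoping sum.

For utilities in $[0,1]$ that vanish after a known horizon, we obtain an $\epsilon$-optimal continuous-time policy in time $O(|G|+|E|L^2/\epsilon^2)$, where $L$ is the number of edges on a longest route. Extracting the lists from evaluations of the input functions costs a further $O(|E|LB/\epsilon)$, where $B$ is the number of bits needed to resolve the delay distributions. Some dependence on $B$ is unavoidable for deterministic algorithms in this model.

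## Introduction

A traveler who cares about risk should choose each road in light of the time already spent. The best such policy can be exponentially large, so one asks for a small policy that is nearly as good. Hoy and Nikolova (2015) showed that on acyclic graphs such a policy can be computed efficiently, for any monotone utility and with the continuous-time optimum as the benchmark.

Their proof follows the continuous Bellman equation. At each vertex it evaluates convolutions, bisects the resulting value function recursively, and merges intervals to keep the representation small. One induction compares the estimates with the computed policy, and another compares them with the optimal policy.

We show that the value functions need not be searched at all. Think of a utility as a list of $k$ deadlines, each worth $1/k$ if met, and of an edge as a list of $k$ equally likely delays. To meet deadline $a$ after delay $x$, one must leave by time $a-x$. An edge therefore turns $k$ deadlines into $k^2$ deadlines, each worth $1/k^2$. Keeping every $k$-th of them restores the original form and loses less than $1/k$. Choosing the best edge amounts to taking the entrywise maximum of the lists.

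Every list has length $k$ by construction, so there is no recursive refinement and no merging step. The distributions are consulted only to produce the initial lists. The analysis needs neither densities nor the Bellman equation, nor even the existence of an optimal policy.

We also make one parameter explicit. Hoy and Nikolova state the time bound $O(|G|+|E|L^2/\epsilon^2)$ for uniformly continuous distributions. Example 1 shows that the constant in this bound must depend on the distributions. Our bound records that dependence in the additive term $O(|E|LB/\epsilon)$. It equals theirs whenever $B=O(L/\epsilon)$, which holds in particular for any fixed horizon and fixed bound on the densities.

## Related Work

The theorem, and the idea of spacing breakpoints by utility instead of time, are due to Hoy and Nikolova (2015). Methods based on a uniform time grid (Nie and Fan 2006; Flajolet, Blandin, and Jaillet 2018) pay for every grid point, whereas we pay for the logarithm of their number. Indexing a dynamic program by value is also the basis of the knapsack counting scheme of Štefankovič, Vempala, and Vigoda (2012). Halman et al. (2014) give a general framework for compressing monotone value functions.

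The operations we use are known. Thinning a sorted list at regular ranks goes back at least to Munro and Paterson (1980). Cohen, Shimony, and Weiss (2015) alternate convolution with trimming to estimate the probability that a fixed plan with discrete durations meets a deadline. Lists of equally weighted quantiles are standard in distributional reinforcement learning (Dabney et al. 2018), and Mirzanejad, Bourdache, and Mouaddib (2026) use a sort-and-compress update for rank-dependent objectives.

Closest to our recurrence is that of Hau et al. (2024). For finite Markov decision processes with a value-at-risk objective, they alternate quantile updates on a uniform grid of levels with maximization over actions. Our last step, summing one-step errors along a trajectory, is the standard Bellman residual argument (Williams and Baird 1993). Our contribution is to show that these tools give a short and complete proof of the routing theorem, including continuous delays and discontinuous utilities.

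## Problem statement and preliminaries

Let $G=(V,E)$ be a directed acyclic graph with source $s$ and destination $d\ne s$. Edge $e$ has a non-negative delay $X_e$ with continuous c.d.f. $F_e$. Delays are independent, and each is revealed only when its edge has been traversed. Arrival at $d$ at time $t$ earns $u(t)$.

The function $u$ is non-increasing, is normalized to take values in $[0,1]$, and is zero from a known time $\overline T$ on. It need not be continuous. An arithmetic operation, a comparison, or an evaluation of $u$ or $F_e$ takes unit time. We delete all vertices that lie on no $s$–$d$ path, which takes time $O(|G|)$.

### Notation

A *policy* $P$ assigns an outgoing edge $P(v,t)$ to each vertex $v\neq d$ and real time $t\ge0$. We compare it with arbitrary *strategies* $Q$, which may use the whole history and may randomize. Write $U_Q(v,t)$ for the expected utility of $Q$ when started at $v$ at time $t$. Let $L(v)$ be the largest number of edges on a path from $v$ to $d$, and let $L=L(s)$.

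Given $\epsilon\in(0,1]$, put $k=\lceil 5L/\epsilon\rceil$. Let $B$ be the least positive integer such that no $F_e$ rises by more than $1/k$ on an interval of length $\overline T/2^B$. It exists because a continuous c.d.f. is uniformly continuous. If the delays have densities bounded by $\rho$, then $B=O(\log(2+\rho\overline Tk))$. The algorithm is not told $B$.

### Examples

The following example explains why $B$ appears in the running time. It is not used in the proof.

**Example 1.** *A deterministic algorithm that accesses the delays only by evaluating their c.d.f.s needs $\Omega(B)$ evaluations, even for three vertices and $\epsilon=1/4$.*

Let $u(t)=1$ for $t\le1$ and $u(t)=0$ otherwise, with $\overline T=2$. A direct edge has delay uniform on $[0,2]$ and so earns $1/2$. The only other route has two edges, with delays $X$ and $Y$. Cut $[0,1]$ into $m$ equal cells, and let $X$ be uniform on cell $i$ and $1-Y$ uniform on cell $j$. This route earns $1$ if $i<j$ and $0$ if $i>j$. Here $B=\log_2m+O(1)$.

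An adversary maintains a block of $r$ consecutive cells, each still possible for both $i$ and $j$. An evaluation tests one point against cell $i$ or cell $j$. At least $(r-1)/2$ cells of the block lie wholly on one side of that point. They all give the same answer, and the adversary keeps them. After at most $\log_2(m/3)$ evaluations, at least two cells remain, so both $i<j$ and $i>j$ are possible. In one of these cases the algorithm's first edge loses $1/2$.

## Discretization

Cut $[0,\overline T]$ into $n$ equal steps and take one step as the unit of time, so that $\overline T=n$. This grid is never enumerated. For each edge $e$ and each $j=1,\dots,k$, binary search finds

$$
x^e_j=\min\{x\in\{0,\dots,n\}: F_e(x)\ge j/k\},\qquad
a^d_j=\max\{x\in\{0,\dots,n\}: u(x)\ge j/k\},
\tag{1}
$$

where $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$.

We want the finite numbers among $x^e_1,\dots,x^e_k$ to be distinct, for every $e$. This holds once $n\ge2^B$, since $x^e_j=x^e_{j+1}=x<\infty$ forces $F_e(x)-F_e(x-1)>1/k$. We try $n=2,4,16,256,\dots$ and keep the first value that works.

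An expectation over $X_e$ can now be replaced by an average of $k$ terms.

**Lemma 1.** *Let $g:[0,\infty]\to[0,k]$ be non-increasing and zero from $n$ on. For every edge $e$ and real $t\ge0$,*

$$
0\;\le\;\mathbb E\,g(t+X_e)-\frac1k\sum_{j=1}^k g(\lceil t\rceil+x^e_j)\;\le\;3 .
$$

*Proof.* Let $q_0=0$ and $q_j=\min\{x:F_e(x)\ge j/k\}$, where $q_k$ may be infinite. The delay falls in each interval $(q_{j-1},q_j]$ with probability $1/k$, so

$$
\frac1k\sum_{j=1}^{k}g(t+q_j)\;\le\;\mathbb E\,g(t+X_e)\;\le\;\frac1k\sum_{j=0}^{k-1}g(t+q_j).
\tag{2}
$$

The lower bound follows from $x^e_j\ge q_j$.

On the right of (2), the terms $j=0,1,2$ contribute at most $3$. For $j\ge3$ we have $g(t+q_j)\le g(\lceil t\rceil+x^e_{j-2})$. Indeed, if $q_j>n$, the left side is zero. Otherwise $x^e_j=\lceil q_j\rceil$, and distinctness gives $q_j>x^e_j-1\ge x^e_{j-2}+1$. Summing over $j$ gives the upper bound. □

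## Algorithm

### Policy Generation

Each vertex $v$ receives a list of deadlines $a^v_1\ge\dots\ge a^v_k$. The list at $d$ is given by (1).

**Algorithm 1.** Visit the vertices $v\ne d$ in reverse topological order.

1. For each edge $e=(v,w)$, form the $k^2$ differences $a^w_p-x^e_j$, where $1\le p,j\le k$. For $i=1,\dots,k$, let $b^e_i$ be the $(ik)$-th largest, counting multiplicity.
2. For $i=1,\dots,k$, set $a^v_i=\max_{e=(v,w)}b^e_i$, and let $e^v_i$ be an edge attaining the maximum.

Let
$$N_v(t)=\#\{i: t\le a^v_i\}$$
be the number of deadlines at $v$ that are met at time $t$. The policy $P$ takes the edge $e^v_i$ with $i=N_v(t)$. If $N_v(t)=0$, it takes a fixed outgoing edge.

Every deadline is $-\infty$ or an integer below $n$, so $N_v$ is non-increasing and zero from $n$ on. By (1), $N_d(m)=\lfloor k\,u(m)\rfloor$ at every integer $m\ge0$. We set $u(\infty)=0$.

### Error Bounds

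For an edge $e=(v,w)$, write
$$A_e(t)=\frac1k\sum_{j=1}^kN_w(\lceil t\rceil+x^e_j).$$
The algorithm computes the best of these averages, rounded down.

**Lemma 2.** *For $v\ne d$ and real $t\ge0$, we have $N_v(t)=\max_{e=(v,w)}\lfloor A_e(t)\rfloor$. The maximum is attained at $e=P(v,t)$.*

*Proof.* The number $kA_e(t)$ counts the differences $a^w_p-x^e_j$ that are at least $\lceil t\rceil$, or equivalently at least $t$. Thus $b^e_i\ge t$ exactly when $A_e(t)\ge i$. Hence $a^v_i\ge t$ exactly when some outgoing edge has $A_e(t)\ge i$, and counting these $i$ gives the formula.

If $i=N_v(t)\ge1$, the edge $e=e^v_i$ has $b^e_i=a^v_i\ge t$, so $A_e(t)\ge i$. If $N_v(t)=0$, every outgoing edge attains the maximum. □

Define a potential by $\Phi_v=N_v$ for $v\ne d$ and $\Phi_d=k\,u$.

**Lemma 3.** *For every strategy $Q$, vertex $v$ and real $t\ge0$,*

$$
U_Q(v,t)-\frac{5L(v)}k\;\le\;\frac{\Phi_v(t)}k\;\le\;U_P(v,t).
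$$

*Proof.* At non-negative integers and at $\infty$, every vertex $w$ satisfies $N_w\le\Phi_w\le N_w+1$. For an edge $e=(v,w)$, Lemma 1 with $g=\Phi_w$ therefore gives
$$A_e(t)\le\mathbb E\,\Phi_w(t+X_e)\le A_e(t)+4.$$
By Lemma 2,

$$
\begin{aligned}
\mathbb E\,\Phi_w(t+X_e)&\le\Phi_v(t)+5 &&\text{for every } e=(v,w),\\
\mathbb E\,\Phi_w(t+X_e)&\ge\Phi_v(t) &&\text{for } e=(v,w)=P(v,t).
\end{aligned}
$$

Follow the potential along a trip from $(v,t)$, holding it fixed after arrival. The delay of each chosen edge is independent of the past. So each step raises the expected potential by at most $5$ under $Q$, and does not lower it under $P$. After $L(v)$ steps the trip has ended, and the potential equals $k$ times the utility earned. Summing over the steps gives both inequalities. □

### Running time

**Theorem 4.** *Consider a directed acyclic graph with independent, non-negative, continuous edge delays, and a non-increasing utility in $[0,1]$ that vanishes from a known time on. For every $\epsilon\in(0,1]$, a deterministic algorithm computes a policy $P$, with $O(L/\epsilon)$ time intervals per vertex, such that*

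$$
U_P(v,t)\ \ge\ \sup_Q U_Q(v,t)-\epsilon\qquad\text{for all } v \text{ and all real } t\ge 0 .
$$

*With unit-cost arithmetic and evaluations of $u$ and the $F_e$, its running time is*

$$
O\!\left(|G|+\frac{|E|L^2}{\epsilon^2}+\frac{|E|LB}{\epsilon}\right).
$$

*Proof.* The guarantee is Lemma 3, since $5L(v)/k\le\epsilon$. The $k$ deadlines at a vertex cut time into at most $k+1$ intervals, and $P$ is constant on each.

Computing (1) costs $O(|E|k\log n)$. The value of $\log_2 n$ doubles from one trial to the next and never exceeds $2B$, so all trials together cost $O(|E|kB)$.

Ordinary sorting performs step 1 in time $O(k^2\log k)$ per edge, which already gives an approximation scheme. To remove the logarithm, note that the differences form a $k\times k$ matrix with sorted rows and columns. An entry of any prescribed rank in such a matrix can be found in time $O(k)$ (Frederickson and Johnson 1984). The $k$ required entries thus cost $O(k^2)$ per edge. Step 2 costs $O(k)$ per edge, and the topological order costs $O(|G|)$. □

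## Extensions

**Explicit quantiles and atoms.** Suppose the input supplies the quantiles $q_j$ of each delay and the deadlines $\max\{t:u(t)\ge j/k\}$. These maxima exist (or are $-\infty$) when $u$ is left-continuous, as for a hard deadline. We may then use these numbers in place of (1) and drop the grid and the ceilings.

Inequality (2) holds for every distribution, because $X_e$ has the law of its quantile function at a uniform point of $(0,1)$. Its two outer sums differ by at most $1$, which gives Lemma 1. The proofs of Lemmas 2 and 3 are unchanged. In this input model the running time is $O(|G|+|E|L^2/\epsilon^2)$, with no dependence on $B$ and no continuity assumption on the delays.

## Conclusion

Once the delays and the utility are written as lists of $k$ numbers, approximately optimal routing on an acyclic graph reduces to subtracting, sorting and taking maxima. Each edge on a route costs at most $5/k$ in expected utility, and the approximation scheme of Hoy and Nikolova follows by adding these losses.
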